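# Leximin Approximation: All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leximin criterion ranks solutions by their smallest objective value, breaks ties by the second-smallest, and so forth. Hartman, Hassidim, Aumann and Segal-Halevi (2023) relaxed it by a multiplicative factor $\alpha$ and an additive term $\epsilon$. In single-objective optimization, settling for a weaker factor often makes a problem tractable. Is a rough leximin approximation easier to compute than a fine one?

We show that it is not, once there are three objectives and the input may list several instances to choose from. For every 0/1 domain with additive objectives, a polynomial-time $(\alpha,\epsilon)$-leximin-approximation in this setting, with *any* constants $\alpha>0$ and $\epsilon\ge0$, implies a fully polynomial-time approximation scheme (FPTAS) for every fixed number of objectives. Both exist exactly when a solution of prescribed weight can be found in pseudo-polynomial time. Unless P = NP, the implication fails with two objectives, and it fails without lists. Our methods also give a leximin FPTAS for indivisible goods and for participatory budgeting with a fixed number of agents. With a second budget constraint, every constant factor becomes NP-hard.

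## 1 Introduction

When a decision affects several people, their utilities define a multi-objective optimization problem. A standard fair choice is a *leximin* optimum, which gives absolute priority to those who are worse off. In discrete problems, such as dividing goods or selecting public projects, finding it is NP-hard even for two people.

Hartman et al. [10] proposed a relaxation. A solution is an $(\alpha,\epsilon)$-*leximin-approximation* if, for every $k$, no other solution matches its $k-1$ smallest values and substantially improves the $k$-th. They showed how to compute one from an approximate solver for certain constrained single-objective programs. For NP-hard problems such a solver is difficult to obtain, and their later paper [9] reports that attempts to design one were unsuccessful.

This paper asks what is gained, computationally, by lowering $\alpha$. For a single objective there is a familiar hierarchy: some problems have an FPTAS, some only a PTAS, and some only a constant-factor approximation. We show that for leximin this hierarchy collapses.

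**The Challenge.** The definition compares one value approximately, but compares the values below it *exactly*. Consider three solutions with utility vectors
$$x=(M,M),\qquad y=(M,M^2),\qquad y'=(M-1,M^2),$$
where $M$ is large. A very accurate solver may return $x$ and $y'$ and miss $y$. Of the two returned solutions, leximin prefers $x$. But because of $y$, the solution $x$ is not an $(\alpha,0)$-leximin-approximation for any $\alpha>1/M$. An algorithm must therefore guard against solutions that it never sees.

Lower bounds face the opposite difficulty. There are usually many leximin approximations, and a reduction must extract precise information from every one of them.

**Contributions.** We have three contributions.

First, for any fixed number of objectives, we derive a leximin FPTAS from an FPTAS for the weighted *egalitarian* problem, with no side constraints. This gives leximin FPTASs for indivisible goods, participatory budgeting and spanning trees (Corollary 5).

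Second, we prove a converse. It concerns *menus*: lists of instances, in which one chooses an instance and a solution to it, such as a venue and then a program. Menus add no difficulty to single-objective approximation or to exact leximin optimization, since the listed instances can be solved separately. We show that any leximin approximation for menus with $n+1$ objectives, however rough, yields an FPTAS for maximizing the *product* of $n$ objectives (Theorem 7). A version without menus shows that two-agent participatory budgeting with two budgets has no constant-factor leximin approximation unless P = NP, although its egalitarian problem has a PTAS (Theorem 6).

Third, we combine the two directions into our main result (Theorem 9). For additive objectives, either leximin on menus has an FPTAS for every fixed number of objectives, or it has no constant-factor approximation for three. Both the menus and the number three are necessary (Theorem 10).

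**Organization.** Section 2 fixes the model. Section 3 presents the approximation scheme, and Section 4 the converse and the main theorem. Section 5 lists open questions. Two proofs are deferred to the appendix.

### 1.1 Related Work

The closest work falls into two groups: notions of approximate leximin, and approximate Pareto sets.

The definition we study is from [10]; its additive case is due to Henzinger et al. [11]. The algorithm of [10], adapted from Ogryczak and Śliwiński [14], repeatedly solves programs with exact lower bounds on sums of the smallest objectives. Already for dividing goods between two identical agents, deciding whether such a program is feasible includes the Partition problem. Our scheme avoids these programs.

Hartman et al. [9] obtain approximations for lotteries, including FPTASs, under a weaker definition: the output must be at least as good, in the leximin order, as $\alpha$ times any feasible vector. In the example above, $x$ meets that definition with $\alpha$ arbitrarily close to 1.

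Abernethy, Schapire and Syed [1, Lemma 1] show that near-minimizers of the exponential loss are additive leximin approximations. This is the closest predecessor of our Lemma 2. Their required accuracy is exponentially small in the ratio of the largest utility to $\epsilon$. Our guarantee is multiplicative and, for a fixed number of objectives, needs only inverse-polynomial accuracy. Our aggregate function is an ordered weighted average [16] of logarithms, with the geometric weights of rank-discounted utilitarianism [17].

Papadimitriou and Yannakakis [15] showed that approximate Pareto sets can be computed from a gap oracle and, for linear objectives, from a pseudo-polynomial algorithm for the exact problem. Lemma 4 is their argument adapted to our model. Approximate Pareto sets of polynomial size can be exact in one prescribed objective, but in general not in two [3, 12]. They therefore cannot directly supply the $k-1$ exact comparisons in the definition.

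We are not aware of an earlier result that derives a fine leximin approximation from a rough one.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. For a non-negative vector $p$, let $|p|$ be the sum of its entries.

**Instances.** An *instance* consists of a finite non-empty set $S$, given implicitly, and polynomial-time computable objectives $f_1,\dots,f_n\colon S\to\{0,1,\dots,U\}$. The integer $U\ge1$ is given in binary. The $k$-th smallest objective value of $x$ is denoted $V_k(x)$. Sorting is monotone: if $f_i(x)\ge\rho f_i(y)$ for all $i$, then $V_k(x)\ge\rho V_k(y)$ for all $k$.

**Leximin approximation [10].** For $\alpha\in(0,1]$ and $\epsilon\ge0$, write $y\succ_{(\alpha,\epsilon)}x$ if there is an index $k\in[n]$ with
$$V_j(y)\ge V_j(x)\ \text{ for all } j<k,\qquad V_k(y)>\frac{V_k(x)+\epsilon}{\alpha}.$$
A solution $x$ is an *$(\alpha,\epsilon)$-leximin-approximation* if no $y\in S$ has $y\succ_{(\alpha,\epsilon)}x$. A *leximin FPTAS* finds a $(1-\beta,0)$-leximin-approximation in time polynomial in the input size and $1/\beta$. A *leximin PTAS* does so in polynomial time for each fixed $\beta$.

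The following is immediate, since $(1+\epsilon)v\ge v+\epsilon$ for $v\geq1$.

**Observation 1.** *Let $A>(1+\epsilon)/\alpha$ and $v\ge1$. If $V_j(y)\ge V_j(x)$ for all $j<k$, while $V_k(x)\le v$ and $V_k(y)\ge Av$, then $y\succ_{(\alpha,\epsilon)}x$.*

**Pareto sets.** For $\rho\in(0,1]$, a set $X\subseteq S$ is a *$\rho$-Pareto set* if every $y\in S$ is *covered* by some $x\in X$, meaning that $f_i(x)\ge\rho f_i(y)$ for all $i$.

**Menus.** A *menu* is an explicit list of instances, called *options*, with the same number of objectives. It is itself an instance. Its solutions are the pairs $(p,x)$, where $p$ is an option and $x$ is a solution of that option, evaluated by that option's objectives. The union of $\rho$-Pareto sets of the options is a $\rho$-Pareto set of the menu.

**Additive objectives.** A *domain* $\mathcal D$ is a family of non-empty sets $S\subseteq\{0,1\}^d$, each given by a description of length at least $d\ge1$. An example is the family of sets of spanning trees of connected graphs. An *additive instance over $\mathcal D$* has $S\in\mathcal D$ and
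$$f_i(x)=\sum_{j=1}^d u_{ij}(x_j),$$
where all $u_{ij}(0)$ and $u_{ij}(1)$ are non-negative integers given in binary. Non-negative integer constants are additive objectives.

**The exact problem.** Given $S\in\mathcal D$, weights $w\in\mathbb Z_{\ge0}^d$ and an integer $B$, the *exact problem* is to find $x\in S$ with $w\cdot x=B$, or to report that there is none. An algorithm for it is *pseudo-polynomial* if its running time is polynomial in the input size and $|w|$.

## 3 An Approximation Scheme

The example in the Introduction shows that the leximin-best member of a Pareto set may be a poor choice. In this section we give a selection rule that works.

### 3.1 An aggregate function

Fix $\beta\in(0,1)$, and define
$$L=\lceil\log_2(U+1)\rceil,\qquad \theta=\frac{\beta}{12L},\qquad \Phi(x)=\sum_{k=1}^n\theta^{k-1}\ln\bigl(1+V_k(x)\bigr).$$
Every substantial improvement raises $\Phi$ by a definite amount.

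**Lemma 2.** *If $y\succ_{(1-\beta,0)}x$, then $\Phi(y)\ge\Phi(x)+2\theta^n$.*

*Proof.* Let $k$ be the index in the definition, and put $v=V_k(x)$ and $v'=V_k(y)$. These are integers with $v'>v/(1-\beta)\ge(1+\beta)v$. Hence
$$v'-v\ge\max\{1,\beta v\}\ge\beta(1+v)/2,$$
and so $\ln(1+v')-\ln(1+v)\ge\ln(1+\beta/2)\ge\beta/3$.

The terms of $\Phi$ with index below $k$ do not decrease. All the logarithms lie in $[0,L]$, so the terms with index above $k$ decrease by at most $2L\theta^k$ in total. Therefore
$$\Phi(y)-\Phi(x)\ge\theta^{k-1}\beta/3-2L\theta^k=2L\theta^k\ge2\theta^n.\qquad\square$$

**Algorithm 1: Selection from a Pareto set**

1. Compute a $(1-\delta)$-Pareto set $X$, for $\delta=\theta^n/4$.
2. Evaluate $\Phi$ on each member of $X$, with additive error at most $\theta^n/4$.
3. Return a member with the largest computed value.

**Theorem 3.** *Algorithm 1 returns a $(1-\beta,0)$-leximin-approximation.*

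*Proof.* Let $x$ be the output. Let $y\in S$ be arbitrary, and let $y'\in X$ cover $y$. Then $1+V_k(y')\ge(1-\delta)(1+V_k(y))$ for all $k$. Since $\ln(1-\delta)\ge-2\delta$ and the weights in $\Phi$ sum to at most 2, we get $\Phi(y')\ge\Phi(y)-4\delta$. Thus
$$\Phi(x)\ge\Phi(y')-\tfrac12\theta^n\ge\Phi(y)-\tfrac32\theta^n.$$
By Lemma 2, $y\not\succ_{(1-\beta,0)}x$. $\square$

### 3.2 Using a single-objective solver

For fixed $n$, the quantity $1/\delta=4(12L/\beta)^n$ is polynomial in the input size and $1/\beta$. It remains to implement the first step. A *weighted egalitarian problem* of an instance asks to maximize $\min_{i\in F}c_if_i(x)$ over $S$, for a non-empty $F\subseteq[n]$ and positive integers $c_i$.

**Lemma 4 (after [15]).** *Fix $n$. A $(1-\delta)$-Pareto set can be computed in time polynomial in the input size and $1/\delta$ in each of the following cases:*

1. *The weighted egalitarian problems have an FPTAS.*
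2. *The instance is additive, over a domain whose exact problem has a pseudo-polynomial algorithm.*

A proof is included in Appendix A. Together with Theorem 3, it gives the following.

**Corollary 5.** *In both cases of Lemma 4, there is a leximin FPTAS for every fixed $n$, for single instances and for menus.*

The second case covers several problems in which exact leximin optimization is NP-hard for two agents with additive utilities:

- **Indivisible goods.** The exact problem is solved by dynamic programming over the goods.
- **Participatory budgeting**, that is, choosing projects under one budget. Dynamic programming finds the cheapest set of each total weight.
- **Spanning trees.** The exact problem has a pseudo-polynomial algorithm [2].

## 4 From a Rough Approximation to a Fine One

Algorithm 1 needs inverse-polynomial accuracy even when the target factor is a small constant. We now show that this need is inherent. Throughout the section, $A$ is an integer with $A>(1+\epsilon)/\alpha$.

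### 4.1 Motivation: two budgets

Suppose that projects consume two resources, such as money and land, and each agent's utility is the sum of her non-negative values for the chosen projects. For a fixed number of agents and any fixed $\gamma>0$, a $(1-\gamma)$-Pareto set can be computed in polynomial time [5]. So the egalitarian problem has a PTAS.

**Theorem 6.** *Let $\alpha\in(0,1]$ and $\epsilon\ge0$ be constants. Unless P = NP, no polynomial-time algorithm finds an $(\alpha,\epsilon)$-leximin-approximation for participatory budgeting with two budgets and two agents.*

*Proof.* Given positive integers $a_1,\dots,a_{2m}$ with sum $2B$, it is NP-complete to decide whether some $m$ of them sum to $B$ [6]. We begin with the standard encoding of this problem by two knapsack constraints [7, 13]. *Regular* project $j$ costs $(a_j,\,2B-a_j)$, and the base budgets are $(B,\,(2m-1)B)$. Adding the two constraints shows that a set $J$ within these budgets has $|J|\le m$. A set of size $m$ fits if and only if $\sum_{j\in J}a_j=B$.

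Let $R=Am$. Add *special* projects $s_0,\dots,s_R$, each costing $(2mB,2mB)$, and raise both budgets by $2mB$. At most one special project fits, and choosing one leaves exactly the base budgets. The utilities are:

| | regular project | $s_r$ |
|---|---|---|
| agent 1 | $1$ | $r$ |
| agent 2 | $0$ | $(R+m)A^{R-r}$ |

The instance has polynomial size. Let $x$ be an $(\alpha,\epsilon)$-leximin-approximation.

The solution $\{s_R\}$ has smallest value $Am$. A solution that contains $s_0$, or no special project, has smallest value at most $m$. By Observation 1 with $k=1$, we have $x=J\cup\{s_r\}$ for some $r\ge1$. Its sorted vector is $(|J|+r,\ (R+m)A^{R-r})$.

Suppose that a set $J^*$ of size $m$ fits the base budgets, but $|J|<m$. The solution $J^*\cup\{s_{r-1}\}$ has sorted vector $(m+r-1,\ (R+m)A^{R-r+1})$. By Observation 1 with $k=2$, it is preferred to $x$, a contradiction. Hence $|J|=m$ exactly when the given instance is a yes-instance. $\square$

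The special projects form a ladder. Each step down costs the poorer agent one unit and multiplies the richer agent's utility by $A$. The output cannot be on the bottom rung. On any other rung, one wasted unit would pay for another step.

### 4.2 The general reduction

With menus, the ladder can be built for any problem and in any dimension. Consider an instance $(S,g_1,\dots,g_n)$ with values at most $U$, and a positive integer $N$. Put
$$q=1+\frac1N,\qquad T=N\lceil\log_2(AU)\rceil,\qquad C=N^{nT}.$$
Since $q^N\ge2$, we have $q^T\ge AU$.

The *ladder menu* has one option for each $p\in\mathbb Z_{\ge0}^n$ with $|p|\le nT$. Every option has feasible set $S$, and the $n+1$ objectives are
$$f_i(p,x)=Cq^{p_i}g_i(x)\quad(i\in[n]),\qquad f_{n+1}(p,x)=Cq^{nT}U\cdot A^{nT-|p|}.$$
Thus an option multiplies the original objectives by positive integers and appends a constant objective. In particular, it is additive if the original instance is. For fixed $n$, the menu can be built in time polynomial in the size of the instance, $N$ and $\log A$.

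**Theorem 7.** *If $(p,x)$ is an $(\alpha,\epsilon)$-leximin-approximation of the ladder menu, then*
$$\prod_{i=1}^n g_i(x)\ \ge\ \Bigl(1-\frac nN\Bigr)\max_{y\in S}\prod_{i=1}^n g_i(y).$$

*Proof.* Let $x^*$ maximize the product. We may assume that $g_i(x^*)\ge1$ for all $i$, as otherwise the maximum is 0. In every solution of the menu, $f_{n+1}$ is at least as large as the other objectives. So $V_{n+1}=f_{n+1}$, and $V_1,\dots,V_n$ are the sorted values of $f_1,\dots,f_n$.

We first show that the output is away from the bottom of the ladder:
$$q^{p_i}g_i(x)>U\qquad\text{for all } i\in[n].\tag{1}$$
Otherwise $V_1(p,x)\le CU$. But $x^*$, in the option $(T,\dots,T)$, has smallest value at least $Cq^T\ge A\cdot CU$. By Observation 1 with $k=1$, that solution would be preferred to $(p,x)$.

Next, let $p'_i$ be the least integer satisfying
$$q^{p'_i}g_i(x^*)\ge q^{p_i}g_i(x).\tag{2}$$
By (1) and $g_i(x^*)\le U$, this integer exists and is positive.

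Suppose that $|p'|<|p|$. Then $p'$ is an option. By (2), $V_j(p',x^*)\ge V_j(p,x)$ for all $j\le n$. Moreover, $V_{n+1}(p',x^*)\ge A\cdot V_{n+1}(p,x)$. By Observation 1 with $k=n+1$, the solution $(p',x^*)$ is preferred to $(p,x)$, a contradiction. Hence $|p'|\ge|p|$.

Finally, the minimality of $p'_i$ gives $g_i(x)>q^{p'_i-p_i-1}g_i(x^*)$. Multiplying over $i$,
$$\prod_i g_i(x)>q^{|p'|-|p|-n}\prod_i g_i(x^*)\ge q^{-n}\prod_i g_i(x^*),$$
and $q^{-n}\ge(1-1/N)^n\ge1-n/N$. $\square$

The factors $\alpha$ and $\epsilon$ affect the size of the menu, but not the accuracy obtained. The case $n=1$ already gives a collapse for classes of objectives that are closed under minima.

**Corollary 8.** *Consider a class of instances in which constants and functions $\min_{i\in F}c_if_i$ can be formed in polynomial time and used as objectives over the same feasible set. If its two-objective menus have a polynomial-time $(\alpha,\epsilon)$-leximin-approximation for some constants, then it has a leximin FPTAS for every fixed $n$.*

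*Proof.* Theorem 7, applied to the single objective $\min_{i\in F}c_if_i$, gives an FPTAS for the weighted egalitarian problems. Now apply Corollary 5. $\square$

### 4.3 The main theorem

Additive objectives are not closed under minima. A third objective makes up for this.

**Theorem 9.** *For every domain $\mathcal D$, the following statements about additive instances over $\mathcal D$ are equivalent.*

- **(a)** *For some constants $\alpha\in(0,1]$ and $\epsilon\ge0$, an $(\alpha,\epsilon)$-leximin-approximation of a three-objective menu can be found in polynomial time.*
- **(b)** *The exact problem has a pseudo-polynomial algorithm.*
- **(c)** *For every fixed $n$, menus with $n$ objectives have a leximin FPTAS.*
- **(d)** *Single instances with two objectives have a leximin FPTAS.*

*Proof.* Corollary 5 shows that (b) implies (c). Clearly, (c) implies (a) and (d). We prove that each of (a) and (d) implies (b).

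Let $(S,w,B)$ be an input to the exact problem, and let $W=|w|$. If $B\notin[0,W]$, there is no solution. If $W=B=0$, any feasible solution will do, and either assumed algorithm supplies one. Otherwise, define
$$g_1(x)=W-B+\sum_j w_jx_j,\qquad g_2(x)=B+\sum_j w_j(1-x_j).$$
These are additive objectives with values at most $2W$. Writing $\Delta(x)=w\cdot x-B$, we have $g_1=W+\Delta$ and $g_2=W-\Delta$. Therefore
$$g_1g_2=W^2-\Delta^2,\qquad \min\{g_1,g_2\}=W-|\Delta|.$$

Assume (a). Run the algorithm on the ladder menu of $(S,g_1,g_2)$ with $N=4W^2$, and let $(p,x)$ be its output. This takes pseudo-polynomial time. If the exact problem has a solution, then Theorem 7 gives $W^2-\Delta(x)^2\ge W^2-\frac12$. As $\Delta(x)$ is an integer, $\Delta(x)=0$.

Assume (d). Run the FPTAS on $(S,g_1,g_2)$ with $\beta=1/(2W)$, and let $x$ be its output. If the exact problem has a solution, then the definition with $k=1$ gives $W-|\Delta(x)|\ge W-\frac12$. Again $\Delta(x)=0$.

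In both cases, we return $x$ if $\Delta(x)=0$, and otherwise report that there is no solution. $\square$

The factor in (a) need not even be constant. It suffices to have $\epsilon=0$ and $\alpha=2^{-s^{1/5}}$, where $s$ is the size of the menu. Indeed, for $A=2^a$, the menu in the proof has $O(T^2)$ options, and its numbers have $O(T(a+\log N))$ bits. Its size is thus at most $a^4Q$, where $Q$ is a polynomial in $W$ and the size of the exact problem. Taking an integer $a>Q$ of polynomial magnitude gives $s<a^5$. Hence $A>1/\alpha$, and the proof applies unchanged.

### 4.4 Both hypotheses are needed

Statement (a) asks for three objectives and for menus. One domain shows that neither requirement can be dropped. It hides a hard predicate in one layer of an easy feasible set, an idea used for matroids by Doron-Arad, Kulik and Shachnai [4]. For a graph $G$ on $[d]$ and an integer $\kappa$, let
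$$S_{G,\kappa}=\{x\in\{0,1\}^d:\ |x|\ne\kappa,\ \text{ or } x \text{ is the indicator of a clique of } G\}.$$

**Theorem 10.** *Consider additive instances over the sets $S_{G,\kappa}$. Unless P = NP, all four statements of Theorem 9 fail. Nevertheless:*

1. *A single objective can be maximized in polynomial time. For every fixed $n$ and $\gamma\in(0,1)$, a $(1-\gamma)$-Pareto set can be computed in polynomial time.*
2. *Menus with two objectives have a leximin PTAS.*
3. *For every fixed $n$, there is a constant $\alpha_n>0$ such that an $(\alpha_n,0)$-leximin-approximation of a single instance can be found in polynomial time.*

The failure is immediate: with unit weights and $B=\kappa$, the exact problem is Clique. The three algorithms are given in Appendix B. They all use the fact that flipping one coordinate leaves the hard layer. With two objectives, only one comparison is exact, and the flip can be chosen to respect it. Without menus, there is a constant-factor Pareto set of constant size, which leaves no room for a long ladder.

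## 5 Conclusion and Future Work

For menus with a fixed number $n\ge3$ of additive objectives, every constant-factor leximin approximation is as hard to obtain as an FPTAS. Whether they exist is decided by the exact problem. With two objectives, or without menus, a rough approximation can be strictly easier.

It would be interesting to classify natural domains without menus. For example, matroid problems with several budgets have approximation schemes [8]. Do the bases of a single matroid admit a leximin PTAS?

Our scheme also requires the number of objectives to be fixed. Is there a leximin PTAS for dividing goods among arbitrarily many agents with identical additive utilities?

## A Proof Omitted From Section 3

*Proof of Lemma 4.* We may assume that $1/\delta$ is an integer.

**Case 1.** Consider every non-empty $F\subseteq[n]$, and every choice of numbers $b_i\in[1,U]$, for $i\in F$, that are powers of $1+\delta/2$. There are polynomially many choices. For each, maximize $\min_{i\in F}f_i(x)/b_i$ within a factor $1-\delta/2$, and keep the result. After clearing denominators, this is a weighted egalitarian problem.

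A solution whose values are all zero is covered by any solution. For any other $y$, take $F=\{i:f_i(y)>0\}$ and $b_i\le f_i(y)<(1+\delta/2)b_i$. The optimum for this choice is at least 1. So the result $x$ satisfies $f_i(x)\ge(1-\delta/2)b_i\ge(1-\delta)f_i(y)$ for all $i\in F$, and covers $y$.

**Case 2.** Let $M=2d/\delta$ and $D=(dM+1)^n$. For every vector $b$ of powers of two in $[1,2U]$, define
$$h_i(x)=\sum_j\left\lfloor\frac{M\min\{u_{ij}(x_j),b_i\}}{b_i}\right\rfloor,\qquad H(x)=\sum_i(dM+1)^{i-1}h_i(x).$$
Since $0\le h_i\le dM$, we have $0\le H<D$. The number $H(x)+D|x|$ therefore determines $H(x)$, and hence every $h_i(x)$. This number equals $H(0)+w\cdot x$ for integer weights $w_j\in[0,2D]$. Solve the exact problem with these weights for every target in $[0,2dD]$, and keep all solutions found. The total time is polynomial.

Given $y$, let $b_i$ be the least power of two that is at least $\max\{1,f_i(y)\}$. For this $b$, some kept solution $x$ has $h_i(x)=h_i(y)$ for all $i$. No term of $f_i(y)$ exceeds $b_i$, so
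$$f_i(x)\ge\frac{b_i}{M}h_i(x)=\frac{b_i}{M}h_i(y)\ge f_i(y)-\frac{db_i}{M}=f_i(y)-\frac{\delta b_i}{2}.$$
If $f_i(y)\ge1$, then $b_i<2f_i(y)$, which gives $f_i(x)\ge(1-\delta)f_i(y)$. If $f_i(y)=0$, that inequality is trivial. $\square$

## B Proofs Omitted From Section 4

This section proves the three parts of Theorem 10. Write $S=S_{G,\kappa}$ and $S_0=\{x\in\{0,1\}^d:|x|\ne\kappa\}\subseteq S$. Flipping any coordinate of a vector outside $S_0$ gives a vector in $S_0$. The exact problem over $S_0$ is solved in pseudo-polynomial time by dynamic programming on cardinality and weight. So Lemma 4 applies to $S_0$.

### B.1 One objective, and Pareto sets

**Lemma 11.** *Given $y\in\{0,1\}^d$, one can find in polynomial time a vector $y'\in S_0$ with $f_i(y')\ge(1-n/d)f_i(y)$ for all $i$.*

*Proof.* If $y\in S_0$, take $y'=y$. Otherwise, note that
$$\sum_{j=1}^d\ \sum_{i:f_i(y)>0}\frac{u_{ij}(y_j)}{f_i(y)}\le n.$$
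Flip a coordinate $j$ whose inner sum is at most $n/d$. Objective $i$ loses at most $u_{ij}(y_j)\le(n/d)f_i(y)$. $\square$

*Proof of part 1.* A single objective is maximized over $\{0,1\}^d$ coordinate by coordinate. Let $\hat x$ be the result. If $\hat x\in S$, we are done. Otherwise, all neighbors of $\hat x$ are in $S$. The best neighbor is optimal, because each further flip away from $\hat x$ cannot raise the value.

For the Pareto set, enumerate $S$ if $d<2n/\gamma$. Otherwise, by Lemma 11, a $(1-\gamma/2)$-Pareto set of $S_0$ is a $(1-\gamma)$-Pareto set of $S$. $\square$

### B.2 Menus with two objectives

*Proof of part 2.* Fix $\gamma\in(0,1)$. In each option, let $\hat x^i$ maximize $f_i$ over $\{0,1\}^d$. Restrict the option to the set $S'$ consisting of $S_0$ and all members of $S$ at Hamming distance less than $1/\gamma$ from $\hat x^1$ or $\hat x^2$. There are polynomially many of the latter, and adding them to a Pareto set of $S_0$ gives one of $S'$.

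Algorithm 1 therefore finds, in polynomial time, a $(1-\gamma,0)$-leximin-approximation $x$ of the restricted menu. We show that $x$ is a $((1-\gamma)^2,0)$-leximin-approximation of the original menu.

Suppose that $y\succ_{((1-\gamma)^2,0)}x$, with index $k$. By symmetry, assume that $f_1(y)\le f_2(y)$. We claim that the option of $y$ contains a solution $y'\in S'$ with
$$f_1(y')\ge f_1(y),\qquad f_2(y')\ge(1-\gamma)f_2(y).$$
If $y\in S'$, take $y'=y$. Otherwise, $y\notin S_0$, and $y$ differs from $\hat x^1$ in at least $1/\gamma$ coordinates. Flipping any of them does not lower $f_1$. Flipping the one with the smallest $u_{2j}(y_j)$ lowers $f_2$ by at most $\gamma f_2(y)$. This proves the claim.

If $k=1$, then $V_1(y')\ge(1-\gamma)V_1(y)>V_1(x)/(1-\gamma)$.

If $k=2$, then $f_1(y')\ge V_1(x)$ and $f_2(y')>V_2(x)/(1-\gamma)\ge V_1(x)$. Hence $V_1(y')\ge V_1(x)$ and $V_2(y')>V_2(x)/(1-\gamma)$.

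In both cases $y'\succ_{(1-\gamma,0)}x$, contradicting the choice of $x$. $\square$

### B.3 Single instances

We first show that a small Pareto set suffices, and then construct one.

**Lemma 12.** *Given a $\rho$-Pareto set $X$ with $|X|\le K$, one can find a $(\rho^{nK},0)$-leximin-approximation in polynomial time.*

*Proof.* List the distinct objective values that occur in $X$ as $v_1<\dots<v_m$, where $m\le nK$. Cut the list between $v_t$ and $v_{t+1}$ whenever $v_t<\rho v_{t+1}$. Number the resulting blocks in increasing order, and let $c(v)$ be the block of $v$. For listed values $v$ and $v'$:

- If $v'\ge\rho v$, then $c(v')\ge c(v)$. Otherwise some cut would give $v'\le v_t<\rho v_{t+1}\le\rho v$.
- If $\rho^{nK-1}v'>v$, then $c(v')>c(v)$. Indeed $v'>v$, and two values in one block satisfy $v\ge\rho^{m-1}v'$.

Return a member $x\in X$ for which $(c(V_1(x)),\dots,c(V_n(x)))$ is lexicographically largest. Suppose that $y\succ_{(\rho^{nK},0)}x$ with index $k$, and let $y'\in X$ cover $y$. Then $V_j(y')\ge\rho V_j(x)$ for $j<k$, and $\rho^{nK-1}V_k(y')>V_k(x)$. By the two properties, $y'$ has a lexicographically larger vector of blocks, a contradiction. $\square$

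**Lemma 13.** *For $n$ additive objectives on $\{0,1\}^d$ with $d\ge n$, one can compute in polynomial time a $\frac1{2n^2}$-Pareto set of size at most $2^{n^2}$, when $n$ is fixed.*

*Proof.* Let $m_{ij}=\max\{u_{ij}(0),u_{ij}(1)\}$. Let $E_i$ consist of $n$ coordinates with the largest values $m_{ij}$, and put $\mu_i=\min_{j\in E_i}m_{ij}$. Let $E=\bigcup_iE_i$, so that $|E|\le n^2$.

Set the coordinates outside $E$ by round robin. In its turn, objective $i$ picks an unset coordinate with the largest $m_{ij}$ and sets it to attain that value. Let $\ell_i$ be the total value of its picks. At most $n-1$ coordinates are picked before its first turn, each worth at most $\mu_i$ to it. Each of its picks is worth to it at least as much as any of the next $n-1$ picks. Hence
$$\sum_{j\notin E}m_{ij}\le(n-1)\mu_i+n\ell_i.$$
Let $X$ be the set of all $2^{|E|}$ completions of this partial assignment.

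Given $y$, we build a completion $x$ that covers it. Let $t_i=\max_{j\in E}u_{ij}(y_j)$. First, each objective with $t_i\ge\mu_i$ locks a coordinate of $E$ attaining $t_i$, at its value in $y$. Then each remaining objective in turn locks an unlocked coordinate of $E_i$, at the value it prefers. This is possible because at most $n-1$ coordinates are already locked. Set the rest of $E$ arbitrarily.

Objective $i$ receives at least $e_i=\max\{t_i,\mu_i\}$ from its locked coordinate, so $f_i(x)\ge e_i+\ell_i$. Therefore
$$f_i(y)\le n^2e_i+(n-1)e_i+n\ell_i\le2n^2f_i(x).\qquad\square$$

*Proof of part 3.* If $d<2n$, enumerate $S$ and return a leximin optimum. Otherwise, take the set from Lemma 13 and move each member into $S_0$ by Lemma 11, losing a factor of at most 2. The result is a $\frac1{4n^2}$-Pareto set of $S$, of size at most $2^{n^2}$. Lemma 12 now gives the claim, with $\alpha_n=(4n^2)^{-n2^{n^2}}$. $\square$
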